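# One Backlog per Worker: A Short Convergence Proof for FedAVG with Gradient Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) saves communication by taking $\tau$ local steps per round and by compressing uploads with ratio $\delta$. The main theorem of the WingsFL paper bounds the non-convex convergence rate of the combined method in terms of $2^\tau/\delta^2$. Its proof uses nested virtual sequences, a separate estimate for each source of error, and a Lyapunov function. We give a short, self-contained proof that needs none of these. Both errors are controlled by one vector, the worker's *backlog* of gradients computed but not yet sent. At a uniformly random round, the size of the backlog obeys a scalar quadratic inequality. This and the standard descent lemma prove the theorem for arbitrary worker weights, with $2^\tau/\delta^2$ improved to $\tau^2/\delta^2$. We also show that, under the printed stepsize cap, one term of the original bound needs an extra factor $\tau$ if it counts local iterations rather than rounds.

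## 1 Introduction

Communication is often the most expensive part of FL, and two remedies are in common use. Workers can take $\tau$ local steps between aggregations, as in FedAVG (McMahan et al., 2017). They can also compress each upload and keep the remainder for later (Seide et al., 2014). Following the WingsFL paper [W], we call the combination FedAVG-GC.

The main theorem of [W], its Theorem 1, is a convergence rate for FedAVG-GC on smooth non-convex objectives. It allows non-IID data, unequal weights and unbounded gradients, and it depends on the two remedies chiefly through $\phi=2^\tau/\delta^2$. The proof separates the two errors, bounds each, and recombines them in a Lyapunov function. This raises two questions. 1) Do the errors have to be separated? 2) Is the exponential dependence on $\tau$ needed?

The answer to the first question is no. A gradient waiting for the end of a round and a gradient left behind by the compressor are both unsent, so we put them in one backlog. The distance from any model in the algorithm to a single virtual sequence is controlled by backlogs, and one estimate covers them all.

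The same estimate answers the second question, because it involves $\tau$ and $\delta$ only through $\tau/\delta$.

The contributions of this paper are the following.

- We prove Theorem 1 of [W] from one backlog lemma and the standard descent lemma, without importing any convergence or stepsize-tuning result. The convex analogues in [W] are separate statements and are not treated here.
- We obtain a stronger rate under the same assumptions, with $\tau^2$ in place of $2^\tau$.
- We resolve a mismatch in [W], whose statement counts local iterations while its proof ends by counting rounds. We prove the round count under the printed stepsize cap, and the local-iteration count with that cap relaxed. A one-dimensional example shows that the cap and the local-iteration count cannot always hold together.

## 2 Preliminaries

### 2.1 Federated Learning

There are $n$ workers with objectives $f_i:\mathbb R^d\to\mathbb R$ and weights $p_i>0$ summing to one. They minimize $f=\sum_i p_if_i$ from a starting point $x_0$, and $f^*=\inf f$ is finite. Throughout,
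$$F=f(x_0)-f^*,\qquad S=\sum_i p_i^2,\qquad \kappa=\tau/\delta .$$

### 2.2 Communication Optimization in FedAVG-GC

The algorithm runs for rounds $T=0,\dots,T_{\rm end}-1$, that is, for $N=\tau T_{\rm end}$ local iterations.

**Infrequent communication.** Worker $i$ starts from the server model, $x^i_{T,0}=x_T$, and takes $\tau$ stochastic gradient steps:
$$x^i_{T,j+1}=x^i_{T,j}-\gamma g^i_{T,j},\qquad 0\le j<\tau. \tag{1}$$

**Gradient compression.** The worker keeps an error vector, initially $e^i_0=0$. With $\Delta^i_T=\sum_{j<\tau}g^i_{T,j}$, the round ends with
$$\hat\Delta^i_T=\mathbf C_\delta(e^i_T+\Delta^i_T),\qquad e^i_{T+1}=e^i_T+\Delta^i_T-\hat\Delta^i_T,\qquad x_{T+1}=x_T-\gamma\sum_ip_i\hat\Delta^i_T. \tag{2}$$
The compressor, for example Top-$k$, is deterministic or uses fresh randomness. For some $\delta\in(0,1]$ it satisfies
$$\mathbb E\|\mathbf C_\delta(v)-v\|^2\le(1-\delta)\|v\|^2\qquad\text{for all }v. \tag{3}$$

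## 3 Theoretical Analysis of FedAVG-GC

This section states the results and discusses them in remarks. The complete proof is in Appendix A.

### 3.1 Assumptions

We use the assumptions of [W].

**Assumption 1** (Smoothness). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Gradient noise). Given the past, the noises $\xi^i_{T,j}=g^i_{T,j}-\nabla f_i(x^i_{T,j})$ have mean zero and second moment at most $\sigma^2$, and are independent across workers.

The independence is implicit in [W], which uses it in its Eq. (17).

**Assumption 3** (Data heterogeneity). There are $\zeta,Z\ge0$ such that, for all $x$,
$$n\sum_ip_i^2\|\nabla f_i(x)\|^2\le\zeta^2+Z^2\|\nabla f(x)\|^2 .$$

### 3.2 Theoretical Framework: Backlogs at a Random Time

For $0\le j\le\tau$, define the *backlog* of worker $i$ and the model that the server would hold if all backlogs were delivered:
$$r^i_{T,j}=e^i_T+\sum_{k<j}g^i_{T,k},\qquad z_{T,j}=x_T-\gamma\sum_ip_ir^i_{T,j}.$$
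By (2), communication does not move $z$, that is, $z_{T+1,0}=z_{T,\tau}$. Thus $z$ is a single sequence of $N$ steps, with
$$z_{0,0}=x_0,\qquad z_{T,j+1}=z_{T,j}-\gamma\sum_ip_ig^i_{T,j}. \tag{4}$$
Backlogs describe both the lag of the server and the drift of the workers:
$$x_T-z_{T,j}=\gamma\sum_ip_ir^i_{T,j},\qquad x_T-x^i_{T,j}=\gamma\,(r^i_{T,j}-r^i_{T,0}). \tag{5}$$

We measure vectors at a random time. Inside the norm
$$\|U\|_{\rm rms}=(\mathbb E\|U\|^2)^{1/2},$$
the pair $(T,J)$ is uniform on $\{0,\dots,T_{\rm end}-1\}\times\{0,\dots,\tau-1\}$ and independent of the run.

The output $x_{\rm out}$ is the model at this random time. It may be read as the server model $x_T$ or as the averaged local model $\sum_ip_ix^i_{T,J}$, and all results hold for both.

### 3.3 Convergence Rate of FedAVG-GC

The notation $\mathcal O$ hides only absolute constants, and $1/0=\infty$. We assume $0<\epsilon<\|\nabla f(x_0)\|^2$, since for larger $\epsilon$ the starting point already meets the target.

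**Theorem 1** (Non-convex convergence rate). *Let Assumptions 1–3 hold and put $V=\kappa\zeta+\sqrt\kappa\,\sigma$. For every stepsize $0<\gamma\le\frac1{12\kappa(1+Z)L}$,*
$$\big(\mathbb E\|\nabla f(x_{\rm out})\|^2\big)^{1/2}\le3\sqrt{\frac{2F}{\gamma N}+\gamma LS\sigma^2}+24\gamma LV. \tag{6}$$
*Consequently, for any cap $\bar\gamma\in(0,\infty]$, some such stepsize $\gamma\le\bar\gamma$ gives $\mathbb E\|\nabla f(x_{\rm out})\|^2\le\epsilon$ after*
$$N=\mathcal O\left(\Big(\frac{S\sigma^2}{\epsilon^2}+\frac{\kappa\zeta+\sqrt\kappa\,\sigma}{\epsilon^{3/2}}+\frac{\kappa Z}{\epsilon}\Big)LF+\frac F{\bar\gamma\epsilon}\right) \tag{7}$$
*local iterations.*

With $\phi=2^\tau/\delta^2$, the iteration bound and the stepsize cap in Theorem 1 of [W] are
$$K=\Big(\frac{S\sigma^2}{\epsilon^2}+\frac{\sqrt{\phi\zeta^2+(1+n\phi\delta)S\sigma^2}}{\epsilon^{3/2}}+\frac1\epsilon+\frac{Z\sqrt\phi}\epsilon\Big)LF,\qquad \gamma_W=\min\Big\{\frac1{2\sqrt2\,\tau L},\frac1{\sqrt{32\phi}\,\tau LZ}\Big\}.$$

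**Corollary 1** (Theorem 1 of [W]). *Under Assumptions 1–3, FedAVG-GC reaches $\mathbb E\|\nabla f(x_{\rm out})\|^2\le\epsilon$ in each of the following ways.*

*(a) With some $\gamma\le\frac1{2\sqrt2\,\tau L}$, in $\mathcal O(K)$ local iterations.*

*(b) With some $\gamma\le\gamma_W$, in $\mathcal O(K+\tau Z\sqrt\phi\,LF/\epsilon)$ local iterations. This is always $\mathcal O(K)$ rounds, and it is $\mathcal O(K)$ local iterations whenever $\tau Z\sqrt\epsilon\le\zeta$.*

### 3.4 Analysis of the Convergence Rate

**Remark 1** (Rounds and local iterations). The proof in Appendix D.2 of [W] concludes that $T_{\rm end}=\mathcal O(K)$ with $\gamma\le\gamma_W$, which is contained in (b). The main text of [W] claims $\mathcal O(K)$ *local* iterations under the same cap. By (b), this is true for all small $\epsilon$ when $\zeta>0$. It is false in general, so the factor $\tau$ in (b) cannot be removed.

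To see this, take $n=d=\delta=Z=1$, $\sigma=\zeta=0$, $f(x)=Lx^2/2$, $x_0=1$ and $\epsilon=L^2/4$. Then $K=2(1+\sqrt\phi)\le4\sqrt\phi$, and the algorithm is gradient descent. Its $t$-th iterate is $(1-\gamma L)^t\ge1-\gamma Lt$, so the squared gradient exceeds $\epsilon$ for all $t<1/(2\gamma L)$. Every $\gamma\le\gamma_W$ therefore needs
$$N\ge\frac1{2\gamma L}\ge\tau\sqrt{8\phi}\ge\frac{\tau K}{\sqrt2}.$$

**Remark 2** (Why the proof is shorter). The proof in [W] uses two virtual sequences and four key lemmas: descent, the local-step gap, an error recursion, and a Lyapunov inequality. It then imports a tuning lemma from Stich (2020). Three choices reduce this to one sequence and two lemmas.

- The backlog contains both errors, so one estimate bounds both.
- The estimate is expressed through the gradients at the local models, where the algorithm evaluates them. No separate recursion for client drift is needed. (Eqs. (17) and (22) of [W] evaluate all workers' gradients at a common point and so leave this drift out.)
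- We average over time before estimating. The error recursion becomes an inequality for one number, with nothing to unroll and no potential or Young parameter to choose.

**Remark 3** (The coupling of $\tau$ and $\delta$). The factor $2^\tau$ enters [W] through the choice of the free Young parameter in its Lemma 7. Theorem 1 shows that $\tau^2$ suffices. At $\tau=30$, a value used in [W], this replaces about $10^9$ by $900$. We do not claim that (7) is optimal.

**Remark 4** (The case $\tau=1$). For $\tau=1$, $p_i=1/n$ and $\bar\gamma=\infty$, the bound (7) is the non-convex rate of Stich (2020) for distributed SGD with error feedback.

## 4 Related Work

**Virtual sequences and error feedback.** The sequence (4) comes from perturbed iterate analysis (Mania et al., 2017), which Stich et al. (2018) and Karimireddy et al. (2019) applied to error feedback. Our Lemma 2 is the standard descent estimate of that approach. Stich and Karimireddy (2020) analyze compression and local SGD as separate instances of one framework, and we borrow their splitting of the error into gradient and noise parts. Stich (2020) treats heterogeneous data for $\tau=1$ with a Lyapunov function. The proof in [W] combines that argument with the nested virtual sequences of Lu et al. (2025).

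**Local steps with compression.** Basu et al. (2019) study the same algorithm with equal weights and bounded second moments of the stochastic gradients. The ratio $\tau/\delta$ already appears in their bound on the error vector. Later analyses remove the boundedness assumption, also for equal weights, but have other restrictions. Yang et al. (2021) bound summed errors by summed updates, and their rate contains a trajectory-dependent ratio. Li and Li (2022) add an assumption on the average of the compressed messages. The theorem of Redie et al. (2026), specialized to plain error feedback, requires $\delta>1/2$ in our notation. As stated, none of these results gives Corollary 1.

**Buffers and queues.** Wang et al. (2022) model an iteration without communication by leaving the update in the residual error, which is the viewpoint behind our backlog. Comparing the second moment of a backlog before and after service is in the spirit of Kingman's (1962) bound for queues. What we add is the use of this comparison at a random round to control drift and compression error together.

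## 5 Conclusion

Infrequent communication and gradient compression both leave gradients unsent. Bounding the unsent total directly reduces the non-convex analysis of FedAVG-GC to one quadratic inequality and the descent lemma. The resulting rate couples $\tau$ and $\delta$ through their ratio.

## References

[W] *WingsFL: Speed-up Federated Learning via Co-optimization of Communication Frequency and Gradient Compression Ratio.* Manuscript.

D. Basu, D. Data, C. Karakus, S. Diggavi (2019). Qsparse-local-SGD: Distributed SGD with quantization, sparsification, and local computations. arXiv:1906.02367.

S. P. Karimireddy, Q. Rebjock, S. U. Stich, M. Jaggi (2019). Error feedback fixes SignSGD and other gradient compression schemes. *ICML*.

J. F. C. Kingman (1962). Some inequalities for the queue GI/G/1. *Biometrika* 49.

X. Li, P. Li (2022). Analysis of error feedback in federated non-convex optimization with biased compression. arXiv:2211.14292.

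Lu et al. (2025). Taming latency and bandwidth: A theoretical framework and adaptive algorithm for communication-constrained training. arXiv:2507.17346.

H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, M. I. Jordan (2017). Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization* 27.

H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.

D. K. Redie, R. Arablouei, S. Werner (2026). SA-PEF: Step-ahead partial error feedback for efficient federated learning. arXiv:2601.20738.

F. Seide, H. Fu, J. Droppo, G. Li, D. Yu (2014). 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*.

S. U. Stich (2020). On communication compression for distributed optimization on heterogeneous data. arXiv:2009.02388.

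S. U. Stich, J.-B. Cordonnier, M. Jaggi (2018). Sparsified SGD with memory. *NeurIPS*.

S. U. Stich, S. P. Karimireddy (2020). The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *JMLR* 21. arXiv:1909.05350.

S. Wang, J. Perazzone, M. Ji, K. S. Chan (2022). Federated learning with flexible control. arXiv:2212.08496.

H. Yang, J. Liu, E. S. Bentley (2021). CFedAvg: Achieving efficient communication and fast convergence in non-IID federated learning. arXiv:2106.07155.

## A Detailed Proof

### A.1 Technical Results

Lipschitz gradients grow at most linearly. By induction over the steps, using Assumption 2 and (3), every vector in the algorithm has a finite second moment. All quantities below are therefore finite.

For any random point $y$, Cauchy–Schwarz and Assumption 3 give
$$\sum_ip_i\|\nabla f_i(y)\|_{\rm rms}\le\Big(n\sum_ip_i^2\|\nabla f_i(y)\|_{\rm rms}^2\Big)^{1/2}\le\zeta+Z\|\nabla f(y)\|_{\rm rms}. \tag{8}$$

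### A.2 Key Lemmas to Prove Theorem 1

Write $z=z_{T,J}$ and $x^i=x^i_{T,J}$ for the models at the random time, and put
$$a_i=\|\nabla f_i(x^i)\|_{\rm rms},\qquad G=\|\nabla f(z)\|_{\rm rms},\qquad A=\sqrt{\frac{2F}{\gamma N}+\gamma LS\sigma^2}.$$

**Lemma 1** (Backlog). *For every worker $i$ and every $0\le j\le\tau$,*
$$\|r^i_{T,j}\|_{\rm rms}\le2\kappa a_i+\sqrt\kappa\,\sigma .$$

*Proof.* Split the backlog as
$$r^i_{T,j}=\Big(e^i_T+\sum_{k<j}\xi^i_{T,k}\Big)+\sum_{k<j}\nabla f_i(x^i_{T,k}).$$
The terms in parentheses are orthogonal in mean square, because each noise has mean zero given the past. By Cauchy–Schwarz, the last sum has mean square at most $\tau\sum_{k<\tau}\|\nabla f_i(x^i_{T,k})\|^2_{\rm rms}=\tau^2a_i^2$. Hence, for every $j$,
$$\|r^i_{T,j}\|_{\rm rms}\le R:=\sqrt{\|e^i_T\|_{\rm rms}^2+\tau\sigma^2}+\tau a_i .$$
Since $T$ is uniform and $e^i_0=0$, shifting $T$ by one cannot decrease the mean square of the error. Together with (3), this gives
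$$\|e^i_T\|^2_{\rm rms}\le\|e^i_{T+1}\|^2_{\rm rms}\le(1-\delta)\|r^i_{T,\tau}\|^2_{\rm rms}\le(1-\delta)R^2 .$$
Therefore $(R-\tau a_i)^2\le(1-\delta)R^2+\tau\sigma^2$. Expanding and dividing by $\delta$ yields $R^2\le2\kappa a_iR+\kappa\sigma^2$, so $R\le2\kappa a_i+\sqrt\kappa\,\sigma$. $\square$

**Lemma 2** (Descent). *If $\gamma L\le1$, then*
$$G\le A+L\sum_ip_i\|x^i-z\|_{\rm rms}.$$

*Proof.* Fix a step $(T,j)$ and let $u=\nabla f(z_{T,j})$ and $h=\sum_ip_i\nabla f_i(x^i_{T,j})$. By (4) and Assumptions 1 and 2, conditionally on the past,
$$\begin{aligned}
\mathbb Ef(z_{T,j+1})-f(z_{T,j})&\le-\gamma\langle u,h\rangle+\frac{\gamma^2L}2\big(\|h\|^2+S\sigma^2\big)\\
&\le\frac\gamma2\big(\|u-h\|^2-\|u\|^2+\gamma LS\sigma^2\big).
\end{aligned}$$
The second line uses $\gamma L\le1$. Take expectations and sum over the $N$ steps. The left side telescopes to at least $-F$, so
$$G^2\le A^2+\Big\|\sum_ip_i\big(\nabla f_i(z)-\nabla f_i(x^i)\big)\Big\|_{\rm rms}^2 .$$
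Take square roots and apply the triangle inequality and Assumption 1. $\square$

### A.3 Proof of Theorem 1

Let
$$D=3\gamma L\sum_ip_i\big(2\kappa a_i+\sqrt\kappa\,\sigma\big).$$
Lemma 1 holds for every $j$, hence also at the random index $J$. By (5) and the triangle inequality,
$$L\|x_T-z\|_{\rm rms}\le D/3,\qquad L\sum_ip_i\|x^i-z\|_{\rm rms}\le D/3+2D/3=D.$$
In particular, $L\|x_{\rm out}-z\|_{\rm rms}\le D$ for either choice of output. It follows that
$$G\le A+D,\qquad\sum_ip_ia_i\le\zeta+ZG+D,\qquad\|\nabla f(x_{\rm out})\|_{\rm rms}\le G+D. \tag{9}$$
The first inequality is Lemma 2, the second is smoothness together with (8) at $y=z$, and the third is smoothness.

Insert the first two inequalities into the definition of $D$ and use $12\gamma L\kappa(1+Z)\le1$:
$$D\le6\gamma LV+6\gamma L\kappa(1+Z)(A+D)\le6\gamma LV+\tfrac12(A+D).$$
Thus $D\le A+12\gamma LV$, and (9) gives
$$\|\nabla f(x_{\rm out})\|_{\rm rms}\le A+2D\le3A+24\gamma LV.$$
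This is (6).

For (7), choose
$$\gamma=\min\Big\{\bar\gamma,\ \frac1{12\kappa(1+Z)L},\ \frac\epsilon{32LS\sigma^2},\ \frac{\sqrt\epsilon}{96LV}\Big\},\qquad T_{\rm end}=\Big\lceil\frac{64F}{\tau\gamma\epsilon}\Big\rceil .$$
Then $A$ and $24\gamma LV$ are both at most $\sqrt\epsilon/4$, so (6) gives the target accuracy.

We have $N\le\tau+64F/(\gamma\epsilon)$. Smoothness gives $\epsilon<\|\nabla f(x_0)\|^2\le2LF$, so $\tau\le2\kappa LF/\epsilon$. Substituting $\gamma$ now yields (7) with one extra term $\mathcal O(\kappa LF/\epsilon)$.

Finally, (8) at $y=x_0$ gives $\|\nabla f(x_0)\|\le\zeta+Z\|\nabla f(x_0)\|$, and hence $1\le\zeta/\sqrt\epsilon+Z$. The extra term is therefore absorbed by the $\kappa\zeta$ and $\kappa Z$ terms of (7). $\square$

### A.4 Proof of Corollary 1

For integers $\tau\ge1$ we have $\tau^2\le\frac98\,2^\tau$ and $\tau\le2^\tau$. Also $nS\ge1$ by Cauchy–Schwarz. Hence
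$$\kappa^2\le\tfrac98\,\phi,\qquad\kappa\le n\phi\delta S,$$
and (7) is $\mathcal O\big(K+F/(\bar\gamma\epsilon)\big)$. The stepsize in Theorem 1 is always at most $\frac1{12\tau L}\le\frac1{2\sqrt2\,\tau L}$.

Taking $\bar\gamma=\infty$ proves (a). Taking $\bar\gamma=1/(\sqrt{32\phi}\,\tau LZ)$ proves the count in (b). Its extra term $\tau Z\sqrt\phi\,LF/\epsilon$ is at most $\tau K$, so $T_{\rm end}=N/\tau=\mathcal O(K)$. If $\tau Z\sqrt\epsilon\le\zeta$, that term is at most $\sqrt\phi\,\zeta LF/\epsilon^{3/2}\le K$. $\square$
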